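# AGGREGATING LINEAR MODELS UNDER COVARIATE SHIFT WITH DELIBERATE CYCLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-probability cost of competing with a misspecified finite-dimensional linear model when noise is uneven across directions, as it is under covariate shift. We first observe an arbitrary mean vector in sub-Gaussian noise with known covariance proxy $\Sigma$. Let $\Theta$, $\Phi$ and $\Gamma$ be the trace, Frobenius norm and operator norm of $\Sigma$ restricted to the model. The last is the model's pairwise overlap coefficient. Least squares has regret of order $\Theta+\Gamma\log(1/\delta)$. We add a skew-symmetric term and a feedback step to the normal equations. The resulting improper predictor has leading-one regret at most $(\sqrt H+\sqrt{2\Gamma\log(1/\delta)})^2$, where $H\le\Theta$ replaces arithmetic means of noise levels by harmonic means. For Gaussian noise and $\delta\le1/4$, this is minimax up to universal constants for every model and every $\Sigma$. For $M$ affine models, given one Gaussian or two sub-Gaussian observations, we obtain the rate $H+\Phi\sqrt{\log(M/\delta)}+\Gamma\log(M/\delta)$, with $\Gamma$ now the overlap of their union. The middle term is absent for one model, but it is necessary for sufficiently many orthogonal copies of any model. Under covariate shift with known input laws and finite pairwise overlap, both rates and their lower bounds hold for large samples under a conditional fourth-moment bound. Weaker finite-sample bounds need only second moments.

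## 1 Introduction

Suppose labels come from a source population, predictions are scored on a target population, and we must match the best member of a linear model that may be wrong. What does the shift cost? The usual answer estimates that member by importance weighting. Noise from poorly covered inputs then enters the coefficients and spreads to every prediction. **Matching the risk of the best model does not require estimating that model.** A predictor that leaves the model can keep such noise away from well-covered inputs.

Let $P$ and $Q$ be the input laws and $w=dQ/dP$. For a finite dictionary $\mathcal F$, Anonymous (2027) obtains a leading-one remainder of order $\max\{1,\Gamma_{\mathcal F}\}\log(M/\delta)/n$, where

$$\Gamma_{\mathcal F}=\sup_{f\ne f'\in\mathcal F}\frac{\mathbb E_P[w^2(f-f')^2]}{\mathbb E_Q[(f-f')^2]}.\tag{1}$$

One coefficient thus prices both complexity and confidence. We ask whether this remains true when the candidates are linear models with coefficients to be learned.

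Take a model with orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_d)$ in $L_2(Q)$, and put $K(x,y)=\varphi(x)^\top\varphi(y)$. Let $\Theta$, $\Phi$ and $\Gamma$ be the trace, Frobenius norm and operator norm of $\mathbb E_Q[w\varphi\varphi^\top]$. Then $\Gamma$ is the coefficient (1) of the model. The trace and its harmonic counterpart are

$$\Theta=\iint K(x,y)^2\,\frac{w(x)+w(y)}2\,dQ\,dQ,\qquad H=\iint K(x,y)^2\,\frac{2w(x)w(y)}{w(x)+w(y)}\,dQ\,dQ.\tag{2}$$

In units of noise variance over sample size, we obtain the following orders.

| Benchmark | Trace-based rate | Rate proved here |
|---|---|---|
| One model | $\Theta+\Gamma\log(1/\delta)$ | $H+\Gamma\log(1/\delta)$ |
| Best of $M$ models | $\Theta+\Gamma_{\mathcal F}\log(M/\delta)$ | $H+\Phi\sqrt{\log(M/\delta)}+\Gamma_{\mathcal F}\log(M/\delta)$ |

Since $H\le\Theta$ and $\Phi^2\le\Theta\Gamma$, the last column is never of larger order. In the Gaussian experiment, its first entry is minimax for every instance. Its second entry is minimax for enough orthogonal copies of every instance. With sampled inputs, these statements hold asymptotically when $P$ and $Q$ are known and conditional fourth moments are bounded. Section 5 gives a shift for which least squares pays $d^2$, the optimal rule pays $d$, and choosing among polynomially many such models costs $d^{3/2}\sqrt{\log d}$.

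Two steps produce these rates. The first turns comparison cycles into a tool. In Anonymous (2027), cycles are a side effect of robust estimation, and a monotone variational inequality (VI) tolerates them. We introduce a cycle component on purpose and choose it to minimize variance. The second step controls deviations. An improper predictor can have negative regret, so a small mean does not by itself bound any quantile. A feedback equation converts the mean bound into an exponential moment bound, up to the scale set by $\Gamma$.

## 2 Related work

Our starting point is the pairwise analysis of Anonymous (2027), which extends Q-aggregation (Dai et al., 2012). We borrow the coefficient (1) and the equilibrium argument. We apply that argument to the unknown population projections onto the models, and then match the risks of their midpoints without estimating them. Unlike that paper, we use the target input law.

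Importance weighting is the standard treatment of misspecification under shift (Shimodaira, 2000; Gogolashvili et al., 2023). Ge et al. (2024) bound the risk of weighted maximum likelihood and prove it minimax in certain misspecified problems. Their estimators return a parameter of the model, so there is no conflict with our bounds. Recent alternatives include loss tilting (Yamamoto & Wainwright, 2026) and model averaging (Zhang et al., 2026). Mourtada & Gaïffas (2022) use improper prediction to remove the effect of misspecification under logarithmic loss without shift.

Gaussian model selection and aggregation of affine estimators compete with the risks of fitted models (Birgé & Massart, 2001; Leung & Barron, 2006; Dalalyan & Salmon, 2012; Bellec, 2018; Peng, 2026). For least-squares fits, those risks contain $\Theta$. Theorem 2 replaces that term by a quantity that can be polynomially smaller.

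The tools have separate histories. Up to normalization, $H$ is the squared length of the model's projection in the Bures metric at $\Sigma^{-1}$ (Bhatia et al., 2019). Our cyclic correction was suggested by recursive residuals (Brown et al., 1975) and the be-the-leader lemma (Kalai & Vempala, 2005), with inputs ordered by coverage. Skew perturbations also accelerate diffusions (Hwang et al., 1993). The feedback step is in the spirit of risk-sensitive control (Whittle, 1981). We use the Gaussian linearization of Hsu et al. (2012) and sample cloning (Nemirovski, 2000). Frobenius terms are familiar from quadratic functionals and signal detection (Laurent & Massart, 2000; Baraud, 2002; Ingster & Suslina, 2003), whose random-sign priors we adapt.

## 3 Setup and harmonic overlap

Throughout, $C$ and $c$ denote positive universal constants, and $0<\delta<1$.

**The mean model.** We observe $Z=\mu+\xi$ in a finite-dimensional Euclidean space. The mean $\mu$ is arbitrary. A matrix $\Sigma\succ0$ is known, $J=\Sigma^{-1}$, and

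$$\mathbb E e^{\langle u,\xi\rangle}\le e^{\langle u,\Sigma u\rangle/2}\quad\text{for every }u.\tag{3}$$

The Gaussian model is the case $\xi\sim N(0,\Sigma)$. For $0\preceq S\preceq I$, define

$$\operatorname{Reg}_S(g,\mu)=\|g-\mu\|^2-\langle\mu,(I-S)\mu\rangle=\|g\|^2-2\langle g,\mu\rangle+\langle\mu,S\mu\rangle.\tag{4}$$

If $S$ projects onto a subspace $V$, this is the excess risk of $g$ over the best member of $V$. Other matrices $S$ give ridge-penalized benchmarks.

Let $\Theta(S)$, $\Phi(S)$ and $\Gamma(S)$ be the trace, Frobenius norm and operator norm of $\Sigma^{1/2}S\Sigma^{1/2}$. The harmonic overlap is

$$H(S)=\min_{A_0+A_0^\top=2S}\operatorname{tr}(A_0\Sigma A_0^\top)=\sum_{a,b}S_{ab}^2\,\frac{2\sigma_a\sigma_b}{\sigma_a+\sigma_b}.\tag{5}$$

The entries are taken in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_a$. The minimization separates over pairs $\{a,b\}$, and its solution is $(A_0)_{ab}=2S_{ab}\sigma_a/(\sigma_a+\sigma_b)$.

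A dictionary of models is a union $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_M$ of affine spaces $\mathcal F_j=c_j+V_j$, with $c_j\perp V_j$. We assume that $\mathcal F$ has at least two points. Let $\Pi_j$ project onto $V_j$, and put

$$H_j=H(\Pi_j),\qquad\Phi_j=\Phi(\Pi_j),\qquad\Gamma_{\mathcal F}=\sup_{f\ne f'\in\mathcal F}\frac{\|\Sigma^{1/2}(f-f')\|^2}{\|f-f'\|^2}\ge\Gamma(\Pi_j).$$

Write $f_j=c_j+\Pi_j\mu$, $R_j=\|f_j-\mu\|^2$ and $\rho_{ij}=\|f_i-f_j\|$. An ordinary dictionary has $V_j=\{0\}$.

**Covariate shift.** The laws $Q\ll P$ are known. We observe $n$ iid pairs $(X_t,Y_t)$ with input law $P$. Both populations have regression function $\mu$, and

$$\mathbb E_P[Y^2\mid X]\le B^2.\tag{6}$$

Norms are now those of $L_2(Q)$, so differences of squared distances to $\mu$ are differences of target risks. The models are finite-dimensional affine subspaces with finite coefficient (1). Their quantities $H_j$ and $\Phi_j$ are defined as in Section 1. Neither $w$ nor the predictors need be bounded. Some statements also assume

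$$\mathbb E_P[Y^4\mid X]\le3B^4.\tag{7}$$

## 4 Cyclic aggregation

The construction has three stages. We reduce variance by a cyclic correction, control deviations by feedback, and select among models through pairwise comparisons.

### 4.1 The cyclic correction

Fix a matrix $A_0$ and numbers $h\ge0$ and $\gamma>0$ such that

$$A_0+A_0^\top\succeq2S,\qquad\operatorname{tr}(A_0\Sigma A_0^\top)\le h,\qquad\Gamma(S)\le\gamma.\tag{8}$$

The default is the minimizer in (5), with $h=H(S)$ and $\gamma=\Gamma(S)$. Put

$$N=A_0-S,\qquad A=(I+N)^{-1}A_0.$$

Since $\langle u,(I+N)u\rangle\ge\|u\|^2$, the inverse exists and is a contraction. Also $I-A=(I+N)^{-1}(I-S)$, so $(I-A)^\top(I-A)\preceq(I-S)^2\preceq I-S$. Therefore

$$A+A^\top-A^\top A\succeq S,\qquad\operatorname{tr}(A\Sigma A^\top)\le h.\tag{9}$$

In particular, $AZ$ has expected regret at most $h$.

For the default choice, $N$ is skew-symmetric. Given a vector $m$, consider the antisymmetric comparison

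$$T(f,g)=\|f-Sm\|^2-\|g-Sm\|^2+2\langle f-m,N(g-m)\rangle.$$

Its last term has nonzero cycle sums unless $N=0$. The point $g=Am$ is unbeaten, because $T(f,Am)=\|f-Am\|^2$ for every $f$.

### 4.2 Feedback and the deviation bound

For $0<\tau<1/\gamma$, solve the following linear equation for $m$ and return $\widehat g$:

$$m+\tau\Sigma(A-S)m=Z,\qquad\widehat g=Am.\tag{10}$$

**Theorem 1** (One model)**.** *Under (3) and (8), equation (10) has a unique solution, and for every $\mu$,*

$$\mathbb E\exp\Big\{\frac\tau2\operatorname{Reg}_S(\widehat g,\mu)\Big\}\le\exp\Big\{\frac{\tau h}{2(1-\tau\gamma)}\Big\}.\tag{11}$$

*For $S\ne0$, the default choice and a suitable $\tau$ give, with probability at least $1-\delta$,*

$$\operatorname{Reg}_S(\widehat g,\mu)\le\Big(\sqrt{H(S)}+\sqrt{2\Gamma(S)\log(1/\delta)}\Big)^2.\tag{12}$$

*The choice $\tau=1/(2\Gamma(S))$ does not depend on $\delta$ and gives the bound $2H(S)+4\Gamma(S)\log(1/\delta)$.*

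For a projection, (12) is the usual Gaussian concentration bound for least squares, with the same constants and with $H$ in place of $\Theta$. These two quantities agree exactly when the projection commutes with $\Sigma$.

### 4.3 Exponential risk calculation

Put $J'=J-\tau S$. Since $S\preceq\gamma J$, we have $J'\succeq(1-\tau\gamma)J\succ0$. Let $F=I+\tau\Sigma(A-S)$ and $\Lambda=F^\top JF$. By (9),

$$\Lambda=J+\tau(A+A^\top-2S)+\tau^2(A-S)^\top\Sigma(A-S)\succeq J'+\tau A^\top A.$$

Thus $F$ is invertible, and $\Lambda_1:=\Lambda-\tau A^\top A\succeq J'$.

Suppose first that the noise is Gaussian. Equation (10) says that $JZ-\tau\widehat g=J'm$. Changing measure to $\mu=0$ and using (4) gives

$$\mathbb E_\mu e^{\frac\tau2\operatorname{Reg}_S}=\mathbb E_0\exp\Big\{\langle J'\mu,m\rangle-\tfrac12\langle\mu,J'\mu\rangle+\tfrac\tau2\|Am\|^2\Big\}.$$

Under $\mathbb P_0$, the vector $m$ has law $N(0,\Lambda^{-1})$. The right side therefore equals

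$$\Big(\frac{\det\Lambda}{\det\Lambda_1}\Big)^{1/2}\exp\Big\{\tfrac12\langle J'\mu,\Lambda_1^{-1}J'\mu\rangle-\tfrac12\langle\mu,J'\mu\rangle\Big\}.$$

The exponent is nonpositive because $\Lambda_1\succeq J'$, which removes all dependence on $\mu$. For the determinant,

$$\log\frac{\det\Lambda}{\det\Lambda_1}=\log\det(I+\tau A\Lambda_1^{-1}A^\top)\le\tau\operatorname{tr}(AJ'^{-1}A^\top)\le\frac{\tau h}{1-\tau\gamma}.$$

This proves (11) for Gaussian noise.

In general, write $\widehat g-\mu=v+G\xi$, where $G=AF^{-1}$ and $v=(G-I)\mu$. For an independent standard Gaussian vector $\zeta$,

$$e^{\frac\tau2\|v+G\xi\|^2}=\mathbb E_\zeta e^{\sqrt\tau\langle\zeta,v+G\xi\rangle}.$$

By Fubini's theorem and (3), its expectation is at most its Gaussian value. Hence (11) holds under (3).

Markov's inequality now gives the bound $h/(1-\tau\gamma)+2\log(1/\delta)/\tau$. Minimizing over $\tau$ yields (12), and $\tau=1/(2\gamma)$ yields the last claim. This completes the proof of Theorem 1.

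### 4.4 Selection through original pairs

**Theorem 2** (Several models)**.** *Suppose we have one Gaussian observation, or two independent observations with mean $\mu$ that satisfy (3). Put $\ell=\log(2M/\delta)$. For every dictionary of models there is a rule, possibly randomized, such that for every $\mu$, with probability at least $1-\delta$,*

$$\|\widehat g-\mu\|^2\le\min_j\Big\{R_j+C\big(H_j+\Phi_j\sqrt\ell+\Gamma_{\mathcal F}\,\ell\big)\Big\}.\tag{13}$$

We cannot simply validate the predictors from Theorem 1 against one another. They differ in very noisy directions that (1) does not control. We compare the unknown projections $f_j$ instead. The following lemma is a penalized form of the equilibrium calculation in Anonymous (2027).

**Lemma 3.** *Let $T$ be an antisymmetric and $D$ a symmetric $M\times M$ matrix. Let $g_{ij}$ be predictors and $\varepsilon_j\ge0$. Suppose that, for all $i,j$,*

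$$\begin{aligned}|T_{ij}-(R_i-R_j)|&\le\rho_{ij}^2/16+\varepsilon_i+\varepsilon_j,\\ |D_{ij}-\rho_{ij}^2|&\le\rho_{ij}^2/2+\varepsilon_i+\varepsilon_j,\\ \|g_{ij}-\mu\|^2&\le\|(f_i+f_j)/2-\mu\|^2+\varepsilon_i+\varepsilon_j.\end{aligned}\tag{14}$$

*There is a probability vector $\beta$, depending only on $T$, $D$ and $\varepsilon$, such that $\widehat g=\sum_{i,j}\beta_i\beta_jg_{ij}$ satisfies $\|\widehat g-\mu\|^2\le\min_j(R_j+6\varepsilon_j)$.*

*Proof.* Put $U_{ij}=T_{ij}+D_{ij}/8+4(\varepsilon_i-\varepsilon_j)$. By Brouwer's theorem, the map that projects $\beta+U^\top\beta$ onto the simplex has a fixed point $\beta$. It solves the VI

$$\sum_i\beta_iU_{ij}\le\beta^\top U\beta\quad\text{for every }j.$$

Write $\bar R=\sum_i\beta_iR_i$, $\bar\varepsilon=\sum_i\beta_i\varepsilon_i$ and $\bar\rho=\sum_{i,j}\beta_i\beta_j\rho_{ij}^2$. By (14), the left side of the VI is at least

$$\bar R-R_j-\tfrac98(\bar\varepsilon+\varepsilon_j)+4(\bar\varepsilon-\varepsilon_j).$$

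Its right side equals $\beta^\top D\beta/8\le\frac3{16}\bar\rho+\frac14\bar\varepsilon$. The midpoint of $f_i$ and $f_j$ has risk $(R_i+R_j)/2-\rho_{ij}^2/4$. Convexity therefore gives

$$\|\widehat g-\mu\|^2\le\bar R-\tfrac14\bar\rho+2\bar\varepsilon\le R_j+\tfrac{41}8\varepsilon_j-\tfrac58\bar\varepsilon-\tfrac1{16}\bar\rho.\qquad\square$$

Appendix A verifies (14). Products of independent observations estimate $R_i-R_j$ and $\rho_{ij}^2$ without a trace term, and Theorem 1 supplies $g_{ij}$.

### 4.5 Sampled inputs

**Theorem 4** (Covariate shift)**.** *Consider the covariate-shift model of Section 3, and put $\ell=\log(2M/\delta)$. Each bound below is attained by some rule with probability at least $1-\delta$, uniformly over the stated response laws.*

1. *Assume (6) and (7), and fix $\eta>0$. For $n\ge n_0(P,Q,\mathcal F,\delta,\eta)$,*
$$\|\widehat g-\mu\|^2\le\min_j\Big\{R_j+\frac{CB^2}n\big(H_j+\Phi_j\sqrt\ell+\Gamma_{\mathcal F}\,\ell\big)\Big\}.$$
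*If $M=1$, the remainder can be taken to be $(1+\eta)B^2\big(\sqrt H+\sqrt{2\Gamma\log(1/\delta)}\big)^2/n$.*

2. *Assume only (6), and let $d\ge2$ bound the model dimensions. For $n\ge C\ell$,*
$$\|\widehat g-\mu\|^2\le\min_j\Big\{R_j+\frac{CB^2}n\big(H_j+\Gamma_{\mathcal F}\sqrt{d\log d}\;\ell\big)\Big\}.$$
*If $M=1$, the remainder $B^2(4H+2\Gamma)/(n\delta)$ is attainable for every $n$.*

Appendix B gives the proof. The rules cut each model into pieces along level sets of a rounded density ratio and predict in the enlarged space. For an ordinary dictionary, part 2 has the rate $B^2\Gamma_{\mathcal F}\ell/n$ of pairwise aggregation.

## 5 What harmonic overlap permits

The first two settings compare the four coefficients. The third shows that penalized risk minimization cannot achieve the gain.

**A lower moment of the weights.** Let $x=(x_1,x_2)$ have independent components under $Q$, and let $w$ depend only on $x_1$. Consider the model $\{\psi(x_1)f(x_2):f\in V_0\}$, where $\dim V_0=d$ and $\mathbb E_Q\psi^2=1$. Put $d\nu=\psi^2dQ$. A harmonic mean is at most the geometric mean, so

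$$\Gamma=\mathbb E_\nu w,\qquad\Phi=\sqrt d\,\Gamma,\qquad\Theta=d\,\Gamma,\qquad H\le d\,(\mathbb E_\nu\sqrt w)^2.\tag{15}$$

When $\psi=1$, dimension is multiplied by at most $(\mathbb E_Pw^{3/2})^2$. The usual factor $\mathbb E_Pw^2$ multiplies only $\log(1/\delta)$. For a standard Gaussian input whose mean shifts by $a$, these factors are $e^{3a^2/4}$ and $e^{a^2}$.

The infinite-variance example of Anonymous (2027) also fits. There $x_1$ is uniform on $(0,1)$ under $Q$, $w=1/(2x_1)$ and $\psi\propto x_1^\alpha$. The trace $\Theta=d(2\alpha+1)/(4\alpha)$ diverges as $\alpha\to0$, whereas (15) gives $H\le2d$ for every $\alpha>0$.

**Dimension, selection and confidence.** Let $x_1$ indicate a subgroup of target mass $1/d$ and source mass $1/d^3$, with $d\ge2$. Let $x_2$ be uniform on $d$ cells, and take all functions of $x_2$ as the model. The weight is $d^2$ on the subgroup and lies in $[1/2,1]$ elsewhere. Hence

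$$H\asymp d,\qquad\Gamma\asymp d,\qquad\Phi\asymp d^{3/2},\qquad\Theta\asymp d^2.$$

At fixed confidence, Theorem 4 gives regret $O(B^2d/n)$ for every $n$, the order obtained without shift.

Now take $M=64d^2$ orthogonal copies of the corresponding Gaussian model, in which $\Sigma$ is multiplication by $w$. By Theorems 2 and 7, the minimax regret at $\delta=1/4$ has order $d^{3/2}\sqrt{\log d}$. This far exceeds the single-model regret at failure probability $1/M$, which has order $d\log d$. At $\delta=e^{-\sqrt d}$, the regret of the union rises to order $d^{7/4}$, although $\Gamma\log(1/\delta)\asymp d^{3/2}$. Pairwise overlap is therefore the price of confidence for one linear model, but not for a union of models.

**Why cycles are needed.** Up to a term free of $g$, the quantity $\|Z-g\|^2$ is the unbiased estimate of the risk. Suppose a rule minimizes $\|Z-g\|^2+\operatorname{pen}(g)$ for a fixed penalty, which may be nonconvex or infinite. Its output is a subgradient at $Z$ of the convex function $z\mapsto\sup_g\{\langle z,g\rangle-(\|g\|^2+\operatorname{pen}(g))/2\}$. This class includes least squares over any set. It also includes Q-aggregation and exponential weights over any fixed dictionary.

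**Proposition 5.** *In the Gaussian model, let $\widehat g=\nabla\psi(Z)$ almost everywhere, with $\psi$ locally Lipschitz. If $\Pi$ projects onto $V$, then $\sup_{\mu\in V}\mathbb E\operatorname{Reg}_\Pi(\widehat g,\mu)\ge\Theta(\Pi)$.*

*Proof.* Call the supremum $r$ and assume it is finite. Draw $\mu\sim N(0,t\Pi)$, so that $Z\sim N(0,\Sigma_t)$ with $\Sigma_t=\Sigma+t\Pi$. The linear regression of $\widehat g$ on $Z$ has slope $A=\mathbb E[\nabla\psi(Z)Z^\top]\Sigma_t^{-1}$.

For bounded $\psi$, integration by parts gives $A=\mathbb E[\psi(Z)(\Sigma_t^{-1}ZZ^\top\Sigma_t^{-1}-\Sigma_t^{-1})]$, which is symmetric. Truncating $\psi$ and using dominated convergence extends this symmetry to the general case.

The regression residual is uncorrelated with $Z$. It is also uncorrelated with $\mu$, because $\mathbb E[\mu\mid Z]$ is linear. Thus $r\ge t\|(I-A)\Pi\|_F^2+\|A\Sigma^{1/2}\|_F^2$. Symmetry of $A$ gives

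$$\sqrt{\Theta(\Pi)}=\|\Pi\Sigma^{1/2}\|_F\le\|A\Sigma^{1/2}\|_F+\|\Pi(I-A)\|_F\|\Sigma\|^{1/2}\le\sqrt r\,\big(1+\sqrt{\|\Sigma\|/t}\big).$$

Let $t\to\infty$. $\square$

## 6 Instance-wise lower bounds

Let $\mathcal R(\delta)$ be the infimum of all $r$ for which some rule has regret at most $r$ with probability at least $1-\delta$, for every $\mu$. Rules may be randomized, nonlinear and improper.

**Theorem 6** (One model)**.** *In the Gaussian model, for every $\Sigma\succ0$, every nonzero $0\preceq S\preceq I$ and every $\delta\le1/4$,*

$$\mathcal R(\delta)\ge\max\{10^{-5}H(S),\ z_\delta^2\,\Gamma(S)\},$$

*where $z_\delta$ is the upper $\delta$-quantile of $N(0,1)$.*

Since $z_\delta^2\sim2\log(1/\delta)$, Theorems 1 and 6 give $\mathcal R(\delta)\asymp H+\Gamma\log(1/\delta)$ with universal constants. They also give $\mathcal R(\delta)\sim2\Gamma\log(1/\delta)$ as $\delta\to0$.

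By $M$ orthogonal copies we mean independent blocks $Z_j\sim N(\mu_j,\Sigma)$, with regret $\|g\|^2-2\langle g,\mu\rangle+\max_j\langle\mu_j,S\mu_j\rangle$. For a projection $S$, this is the regret relative to a union of $M$ subspaces with $H_j=H(S)$, $\Phi_j=\Phi(S)$ and $\Gamma_{\mathcal F}=\Gamma(S)$.

**Theorem 7** (Several models)**.** *Under the assumptions of Theorem 6, put $\kappa=\|\Sigma\|\Theta(S)/\Phi(S)^2$. For $M\ge64\kappa^2$ orthogonal copies,*

$$\mathcal R(\delta)\ge c\Big\{H(S)+\Phi(S)\sqrt{\log(M/\delta)}+\Gamma(S)\log(M/\delta)\Big\}.$$

For sampled inputs, define $\mathcal R_n(\delta)$ in the same way, over all response laws satisfying (6) and (7). To form $M$ copies, append to the input an independent uniform label in $\{1,\dots,M\}$ under both laws. Model $j$ is the original model on label $j$ and zero elsewhere.

**Theorem 8** (Covariate shift)**.** *Fix $Q\ll P$ and a nonzero finite-dimensional subspace $V\subset L_2(Q)$ with $\Gamma<\infty$. For $\delta\le1/4$,*

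$$\liminf_{n\to\infty}n\mathcal R_n(\delta)\ge cB^2\{H+\Gamma\log(1/\delta)\}.$$

*For $M\ge M_0(P,Q,V)$ copies, the right side can be replaced by $cB^2\{H+\Phi\sqrt{\log(M/\delta)}+\Gamma\log(M/\delta)\}$.*

The harmonic term comes from a Gaussian prior under which the oracle gains at first order in the prior variance, while the learner gains only at second order. For the Frobenius term, we show that small regret requires a short list containing the active model. Appendix C contains the proofs.

## 7 Conclusion and limitations

Fitting a linear model, selecting among models and demanding high confidence have different costs under covariate shift. They are governed by harmonic overlap, Frobenius overlap and pairwise overlap. A deliberate cycle component removes the trace term, and feedback retains this gain in high probability.

The analysis assumes squared loss and finite-dimensional models. The rules need $\Sigma$, or both input laws. Theorem 2 is shown to be sharp on sufficiently many orthogonal copies, not on every collection of models. With sampled inputs, optimality is asymptotic, and we do not know how much of the factor $\sqrt{d\log d}$ is necessary under second moments alone. The single-model rule uses only linear algebra, but we make no running-time claim for the equilibrium in Lemma 3. We report no experiments.

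## References

Anonymous. Robust Q-aggregation under covariate shift with pairwise overlap. Submission to ICLR, 2027.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5), 2002.

P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46(1), 2018.

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2), 2019.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 37(2), 1975.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308, 2018.

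D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3), 2012.

A. S. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40(4), 2012.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

J. Ge, S. Tang, J. Fan, C. Ma, and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.

D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Annals of Applied Probability*, 3(3), 1993.

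Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52(8), 2006.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738. Springer, 2000.

J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2), 2000.

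P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Advances in Applied Probability*, 13(4), 1981.

K. Yamamoto and M. J. Wainwright. TILT: Target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.

Y. Zhang, T. Xie, and X. Zhang. Handling covariate shift by model averaging. arXiv:2608.14025, 2026.

## A The pairwise event

We prove Theorem 2, writing $\Gamma=\Gamma_{\mathcal F}$. From one Gaussian observation, form $Z\pm\zeta$ with an independent $\zeta\sim N(0,\Sigma)$. These two vectors are independent with covariance $2\Sigma$. It therefore suffices to treat two observations $Z_k=\mu+\xi_k$, $k=1,2$.

### A.1 Midpoints

Put $\bar\Pi=(\Pi_i+\Pi_j)/2$. The kernel of $I-\bar\Pi$ is $V_i\cap V_j$, which is orthogonal to $c_i+c_j$. Hence there is a known vector $o$ with $(I-\bar\Pi)o=(c_i+c_j)/2$. It satisfies

$$\mu-(f_i+f_j)/2=(I-\bar\Pi)(\mu-o).$$

Take $S=I-(I-\bar\Pi)^2$. Then $0\preceq S\preceq I$ and $S\preceq\Pi_i+\Pi_j$. Moreover, $\operatorname{Reg}_S(g-o,\mu-o)$ is the excess risk of $g$ over the midpoint.

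The sum of the minimizers in (5) for $\Pi_i$ and $\Pi_j$ satisfies (8) with

$$h=2(H_i+H_j),\qquad\gamma=2\Gamma.$$

Apply (10) to $Z_1-o$ with $\tau=1/(2\gamma)$, and add $o$ to the result to obtain $g_{ij}$. By (11), its excess over the midpoint is at most $4(H_i+H_j)+8\Gamma y$, with probability at least $1-e^{-y}$.

### A.2 Comparisons and distances

Write $p_j(z)=c_j+\Pi_jz$ and define

$$\begin{aligned}T_{ij}&=\langle Z_1-p_i(Z_1),Z_2-p_i(Z_2)\rangle-\langle Z_1-p_j(Z_1),Z_2-p_j(Z_2)\rangle,\\ D_{ij}&=\langle p_i(Z_1)-p_j(Z_1),\,p_i(Z_2)-p_j(Z_2)\rangle.\end{aligned}$$

Put $\Delta=\Pi_i-\Pi_j$. Since $\mu-f_j\perp V_j$, expansion gives

$$\begin{aligned}T_{ij}-(R_i-R_j)&=-\langle f_i-f_j,\xi_1+\xi_2\rangle-\langle\xi_1,\Delta\xi_2\rangle,\\ D_{ij}-\rho_{ij}^2&=\langle\Delta(f_i-f_j),\xi_1+\xi_2\rangle+\langle\xi_1,\Delta^2\xi_2\rangle.\end{aligned}\tag{16}$$

Let $u$ be either $f_i-f_j$ or $\Delta(f_i-f_j)$, and let $\Xi$ be either $\Delta$ or $\Delta^2$. The definition of $\Gamma$ and the inequality $0\preceq\Delta^2\preceq2(\Pi_i+\Pi_j)$ give

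$$\|\Sigma^{1/2}u\|\le2\sqrt\Gamma\rho_{ij},\qquad\|\Sigma^{1/2}\Xi\Sigma^{1/2}\|_F\le2(\Phi_i+\Phi_j),\qquad\|\Sigma^{1/2}\Xi\Sigma^{1/2}\|\le4\Gamma.\tag{17}$$

By (3), each linear term in (16) has absolute value at most $4\sqrt{\Gamma y}\,\rho_{ij}\le\rho_{ij}^2/16+64\Gamma y$, except with probability $2e^{-y}$.

For a bilinear term, (3) allows us to replace first $\xi_2$ and then $\xi_1$ by Gaussian vectors without decreasing the moment generating function. Let $s_a$ be the singular values of $\Sigma^{1/2}\Xi\Sigma^{1/2}$. If $t^2\max_as_a^2\le1/2$, then

$$\mathbb Ee^{t\langle\xi_1,\Xi\xi_2\rangle}\le\prod_a(1-t^2s_a^2)^{-1/2}\le\exp\Big(t^2\sum_as_a^2\Big).$$

Chernoff's bound makes this term at most $C\{(\Phi_i+\Phi_j)\sqrt y+\Gamma y\}$ in absolute value, except with probability $2e^{-y}$.

Take $y=\log(9M^2/\delta)\le4\ell$. A union bound establishes (14) with $\varepsilon_j=C(H_j+\Phi_j\sqrt\ell+\Gamma\ell)$. Lemma 3 completes the proof.

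## B Sampled inputs

This appendix proves Theorem 4.

### B.1 Reduction and layers

Fix $f_0\in\mathcal F$, and let $W_0$ be the span of $\mathcal F-f_0$. Choose a positive function $\widetilde w$ with finitely many values and level sets $E_l$. Put $W=\sum_l\mathbf 1_{E_l}W_0$. Define $\Sigma_W$ and $Z\in W$ by

$$\langle u,\Sigma_Wu\rangle=\mathbb E_Q[wu^2],\qquad\langle u,Z\rangle=\frac1n\sum_tw(X_t)u(X_t)Y_t-\langle u,f_0\rangle\qquad(u\in W).$$

The matrix $\Sigma_W$ is finite because $\Gamma_{\mathcal F}<\infty$. It is positive definite because $w>0$ holds $Q$-almost surely.

The mean of $Z$ is the projection of $\mu-f_0$ onto $W$. By (6), its covariance is at most $B^2\Sigma_W/n$. For $g\in f_0+W$, the quantities $\|g-\mu\|^2$ and $\|g-f_0-\mathbb EZ\|^2$ differ by a constant. We may therefore work in $W$. The coefficients $\Phi_j$ and $\Gamma_{\mathcal F}$ computed from $\Sigma_W$ equal their population values.

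For a model with kernel $K$ and projection $\Pi$, let $A_0$ have kernel $aK$, where

$$a(x,y)=\frac{2\widetilde w(x)}{\widetilde w(x)+\widetilde w(y)}.$$

Both $A_0$ and its adjoint have range in $W$, and $A_0+A_0^\top=2\Pi$. The harmonic overlap computed from $\Sigma_W$ is thus at most

$$\widetilde H=\iint a(x,y)^2K(x,y)^2w(y)\,dQ\,dQ.\tag{18}$$

The integrand is at most $4K(x,y)^2w(y)$, whose integral is $4\Theta<\infty$. Let $\widetilde w\to w$ pointwise $Q$-almost everywhere. Dominated convergence, followed by symmetrization in $x$ and $y$, gives $\widetilde H\to H$.

### B.2 Large samples

Fix $\eta'>0$, and choose $\widetilde w$ so that $\widetilde H_j\le(1+\eta')H_j$ for every $j$. Let $\Omega$ be the event that

$$\frac1n\sum_t\{w(X_t)u(X_t)Y_t\}^2\le(1+3\eta')B^2\langle u,\Sigma_Wu\rangle\quad\text{for all }u\in W.$$

For a fixed integrable $\phi(X)\ge0$, conditions (6) and (7) give

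$$\mathbb E[\phi Y^2\mathbf 1\{\phi Y^2>tB^2\}]\le B^2\,\mathbb E[\phi\min(1,3\phi/t)]\longrightarrow0\qquad(t\to\infty).$$

The entries of the summands are therefore uniformly integrable over the response laws. The weak law of large numbers holds uniformly over such a family, so $\mathbb P(\Omega^c)\to0$ uniformly.

We use the inequality $e^{z-z^2/6}\le1+z+z^2/3$ (Delyon, 2009). It holds because the logarithm of the right side minus $z-z^2/6$ has derivative $z^3/\{9(1+z+z^2/3)\}$. Applying it to each $z=w(X_t)u(X_t)Y_t/n$ and using independence yields

$$\mathbb E\big[e^{\langle u,Z-\mathbb EZ\rangle}\mathbf 1_\Omega\big]\le\exp\Big\{\frac{(1+\eta')B^2}{2n}\langle u,\Sigma_Wu\rangle\Big\}.$$

The proofs of Theorems 1 and 2 use (3) only to bound nonnegative mixtures of exponentials of linear forms. They remain valid with $\mathbf 1_\Omega$ inserted, at the cost of adding $\mathbb P(\Omega^c)$ to the failure probability for each observation used.

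Apply Theorem 1 to the whole sample when $M=1$, and Theorem 2 to its two halves in general. Take $\eta'$ small, a nominal failure probability slightly below $\delta$, and $n$ large. This proves part 1.

### B.3 A pathwise form of Theorem 1

Take $\tau=1/(2\gamma)$. Keep $G$ and $v$ from Section 4.3, and put $\Psi=G\Sigma G^\top$. The Gaussian expectation in (11) is finite, so $\tau\Psi\prec I$. That expectation equals

$$\det(I-\tau\Psi)^{-1/2}\exp\Big\{\frac\tau2\big[\langle v,(I-\tau\Psi)^{-1}v\rangle-\langle\mu,(I-S)\mu\rangle\big]\Big\}.$$

Setting $\mu=0$ in (11) gives $\operatorname{tr}\Psi\le2h$. The bracket is a quadratic form in $\mu$ that is bounded above, so it is nonpositive. In particular,

$$\|v\|^2+\tau\langle v,\Psi v\rangle\le\langle\mu,(I-S)\mu\rangle.$$

Let $e$ be a unit vector parallel to $\Sigma^{1/2}G^\top v$, chosen arbitrarily if that vector vanishes. It depends on $\mu$ but not on $\xi$. Expanding $\|v+G\xi\|^2$ and completing a square gives, for every $\xi$,

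$$\operatorname{Reg}_S(G(\mu+\xi),\mu)\le2\gamma\langle e,\Sigma^{-1/2}\xi\rangle^2+\|G\xi\|^2,\qquad\operatorname{tr}\Psi\le2h,\quad\|\Psi\|\le2\gamma.\tag{19}$$

For $M=1$, apply (19) with $\Sigma=\Sigma_W$, $\gamma=\Gamma$ and $h=\widetilde H\le2H$. The upper bound on the regret is nonnegative and has mean at most $B^2(2\Gamma+4H)/n$. Markov's inequality proves the last claim of part 2.

### B.4 Finite samples under second moments

Write $\Gamma=\Gamma_{\mathcal F}$ and $y=\log(9M^2/\delta)$.

**Layers.** Put $t_0=\Gamma/\sqrt d$ and $t_1=\Gamma\sqrt d$. Clip $w$ to $[t_0,t_1]$ and round up to the grid $\{2^lt_0:l\ge0\}$. The resulting $\widetilde w$ takes at most $2+\log_2d$ values and satisfies $\widetilde w\le2(t_0+w)$. For inputs $x,x'$ and $a=a(x,x')$,

$$\begin{aligned}a^2w(x')&\le4\min\{\widetilde w(x),\widetilde w(x')\}\le8t_0+8\min\{w(x),w(x')\}&&\text{if }w(x')\le t_1,\\ a^2&\le2a\le8\{t_0+w(x)\}/t_1&&\text{if }w(x')>t_1.\end{aligned}$$

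A minimum is at most the harmonic mean. Also $\iint K^2\,dQ\,dQ\le d$, $\Theta_j\le d\Gamma$ and $\Phi_j^2\le d\Gamma^2$. Substitution in (18) gives

$$\widetilde H_j\le8H_j+8t_0d+8(t_0\Theta_j+\Phi_j^2)/t_1\le8H_j+24\Gamma\sqrt d.$$

**Midpoints.** For each pair, carry out the reduction of Appendix B.1 for $\mathcal F_i\cup\mathcal F_j$ alone. The resulting space $W$ has dimension at most $q=(2d+1)(2+\log_2d)$.

Define $\zeta_t\in W$ by $B\langle u,\Sigma_W^{1/2}\zeta_t\rangle=w(X_t)u(X_t)Y_t$, so that $\mathbb E\zeta_t\zeta_t^\top\preceq I$. We estimate $\theta=\mathbb E\zeta_t$ by norm thresholding, in the manner of Catoni & Giulini (2018):

$$\widehat\theta=\frac1n\sum_t\zeta_t\mathbf 1\{\|\zeta_t\|\le b\},\qquad b^2=n\sqrt q/y.$$

Cauchy–Schwarz and Markov's inequality give $\|\mathbb E\widehat\theta-\theta\|\le\sqrt q/b$.

We use the following form of the Talagrand–Bousquet inequality (Bousquet, 2002). If $\chi_t$ are iid centered vectors with $\|\chi_t\|\le b'$, then with probability at least $1-e^{-y}$,

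$$\Big\|\frac1n\sum_t\chi_t\Big\|\le C\Big(\sqrt{\mathbb E\|\chi_1\|^2/n}+\sqrt{\|\mathbb E\chi_1\chi_1^\top\|\,y/n}+b'y/n\Big).$$

Consequently, for each fixed matrix $U$, with the same probability,

$$\|U(\widehat\theta-\theta)\|^2\le C\big(\|U\|_F^2+\|U\|^2\sqrt q\,y\big)/n.$$

Use $\widehat\theta$ in place of the sample mean when forming $Z$, and construct $g_{ij}$ as in Appendix A.1. Apply the last display with $U=e^\top$ and $U=G\Sigma_W^{1/2}$. By (19), except with probability $2e^{-y}$, the excess of $g_{ij}$ over the midpoint is at most

$$CB^2\big(H_i+H_j+\Gamma\sqrt q\,y\big)/n.$$

**Comparisons.** Let $k$ be the smallest odd integer that is at least $8y$. Form $2k$ disjoint blocks of size $s=\lfloor n/(2k)\rfloor$. Compute the statistics of Appendix A.2 from each of $k$ disjoint pairs of blocks.

By (16) and (17), these statistics are unbiased. Their standard deviations are at most

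$$C\big(B\sqrt{\Gamma/s}\,\rho_{ij}+B^2\Gamma\sqrt d/s\big).$$

Take $T_{ij}$ and $D_{ij}$ to be the medians of the $k$ values. By Chebyshev's and Hoeffding's inequalities, each median lies within two standard deviations of its target, except with probability $e^{-k/8}$.

A union bound now establishes (14) with $\varepsilon_j=CB^2(H_j+\Gamma\sqrt{d\log d}\,\ell)/n$. Lemma 3 proves part 2.

## C Complete lower-bound proofs

Each Gaussian argument exhibits a fixed prior under which every rule incurs the stated regret with probability strictly greater than $\delta$. We omit the argument $S$ from the four coefficients.

### C.1 One model

**The confidence term.** Choose $u$ with $\langle u,Ju\rangle=1$ and $\langle u,Su\rangle=\Gamma$. Let $\mu=\pm tu$ with equal probabilities, where $0<t<z_\delta$. Every test of the sign errs with probability at least $\mathbb P\{N(0,1)>t\}>\delta$. Apply this to the sign of $\langle\widehat g,u\rangle$. An error implies $\langle\widehat g,\mu\rangle\le0$, and then (4) gives regret at least $t^2\Gamma$. Let $t\uparrow z_\delta$.

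**The harmonic term.** Define

$$L=2\int_0^\infty e^{-tJ}Se^{-tJ}\,dt\succeq0.$$

Its entries are $L_{ab}=2S_{ab}\sigma_a\sigma_b/(\sigma_a+\sigma_b)$. Hence $LJ+JL=2S$ and $\operatorname{tr}(LJL)=\operatorname{tr}(SL)=H$.

Draw $\mu\sim N(0,\alpha L)$ with $\alpha=10^{-3}$. Let $\widehat\mu$ be the posterior mean, and put $u=\mu-\widehat\mu$. The vector $u$ is centered Gaussian and independent of $Z$. Since $S\preceq I$,

$$\mathbb E\|\widehat\mu\|^2=\alpha^2\operatorname{tr}\{L(\alpha L+\Sigma)^{-1}L\}\le\alpha^2H,\qquad\mathbb E\langle u,Su\rangle\ge(\alpha-\alpha^2)H.$$

Expanding (4) and discarding two nonnegative terms gives

$$\operatorname{Reg}_S(\widehat g,\mu)\ge\langle u,Su\rangle-\|\widehat\mu\|^2+2\langle S\widehat\mu-\widehat g,u\rangle.$$

Condition on the data and on the rule's randomness. The last term is odd in $u$, while the others are even. Therefore

$$\mathbb P\{\operatorname{Reg}_S\ge r\}\ge\tfrac12\,\mathbb P\{\langle u,Su\rangle-\|\widehat\mu\|^2\ge r\}.$$

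A nonnegative Gaussian quadratic form $\chi$ of mean one satisfies $\mathbb Ee^{-t\chi}\le(1+2t)^{-1/2}$. Taking $t=25$ gives $\mathbb P\{\chi\le1/50\}\le\sqrt{e/51}<0.24$. Markov's inequality gives $\mathbb P\{\|\widehat\mu\|^2>5\alpha^2H\}\le0.2$. With probability at least $0.28$, the regret is thus at least

$$\{(\alpha-\alpha^2)/50-5\alpha^2\}H>10^{-5}H.$$

This proves Theorem 6.

### C.2 Orthogonal copies

Restricting the mean to one block retains both bounds of Theorem 6. It remains to obtain the terms involving $\Phi$ or $M$. Since $\Phi^2\le\Theta\Gamma$, we have $\kappa\ge\|\Sigma\|/\Gamma\ge1$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\Sigma^{1/2}S\Sigma^{1/2}$. Draw a uniform block index $j$ and independent uniform signs $\omega_a$. Set the other block means to zero, and put

$$\mu_j=\Sigma^{1/2}\sum_a\omega_a\sqrt{\theta_a}\,e_a,\qquad r:=\langle\mu_j,S\mu_j\rangle=\sum_a\lambda_a\theta_a.$$

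For $s>0$, we use two choices of the amplitudes.

- The dense choice is $\theta_a=\sqrt s\,\lambda_a/\Phi$, which gives $r=\Phi\sqrt s$.
- The sparse choice is $\theta_1=s/2$ with all other amplitudes zero, which gives $r=\Gamma s/2$.

In both cases, $\|\mu_j\|^2\le\|\Sigma\|\sum_a\theta_a\le\kappa r$.

The list $\mathcal L=\{i:\|\widehat g_i\|^2>\|\widehat g\|^2/(2\kappa)\}$ has at most $2\kappa$ members. If $j\notin\mathcal L$, the regret is at least

$$r+\|\widehat g\|^2-2\|\widehat g\|\sqrt{r/2}\ge r/2.$$

Let $\mathbb P$ be the joint law of $j$, the data and the rule's randomness. Let $\mathbb P_0$ be the corresponding law with all means zero. Then $\mathbb P_0\{j\in\mathcal L\}\le2\kappa/M$. In the whitened coordinates $z_a$ of block $j$,

$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_ae^{-\theta_a/2}\cosh(\sqrt{\theta_a}\,z_a).$$

**Dependence on $M$.** For either choice, this ratio has second moment $\prod_a\cosh\theta_a\le e^{s/2}$. Take $s=\log M$. Cauchy–Schwarz gives

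$$\mathbb P\{j\in\mathcal L\}\le(2\kappa/\sqrt M)^{1/2}\le1/2.$$

Hence $\mathcal R(\delta)\ge\max\{\frac12\Phi\sqrt{\log M},\frac14\Gamma\log M\}$.

**Dependence on $\delta$.** Use the dense choice. The inequality $\log\cosh z\ge z^2/2-z^4/12$ gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P)\le\sum_a\theta_a^2/4=s/4.$$

Put $p=\mathbb P\{j\notin\mathcal L\}$. Since $\mathbb P_0\{j\notin\mathcal L\}\ge1/2$, data processing yields $s/4\ge\frac12\log(1/p)-\log2$. Thus $p\ge e^{-s/2}/4$. For $\delta<1/4$, the choice $s=\log(1/(4\delta))$ gives $p\ge\sqrt\delta/2>\delta$. Therefore $\mathcal R(\delta)\ge\frac12\Phi\sqrt{\log(1/(4\delta))}$.

Finally, $\log(M/\delta)\le2\log M+\log(1/(4\delta))$. Combining the bounds proves Theorem 7.

### C.3 Sampled inputs

Let $E=\{x:1/t\le w(x)\le t,\ K(x,x)\le t\}$. On $E$, round $w$ down to a power of two. Call the result $\widetilde w$, and let $E_l$ be its finitely many level sets. The space $W=\sum_l\mathbf 1_{E_l}V$ consists of bounded functions and is invariant under multiplication by $\widetilde w$.

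Let $\Pi$ project onto $V$. On $W$, take $S=\mathbf 1_E\Pi\mathbf 1_E$ and $\Sigma=(B^2/4)\widetilde w$. Apart from the factor $B^2/4$, the coefficients $H(S)$, $\Phi(S)$ and $\Gamma(S)$ are the population expressions with $w$ replaced by $\widetilde w$ and all integrals restricted to $E$. Since $\widetilde w\ge w/2$, we can fix $t$ so that each is at least $B^2/12$ times its population value.

For $\theta\in W$, let $Y=\theta(X)/\sqrt n+N(0,B^2/2)$ with independent noise. This law satisfies (6) and (7) whenever $\|\theta\|_\infty^2\le nB^2/2$. Under each prior above, that condition holds with probability tending to one. If $\Pi_W$ projects onto $W$, then

$$n\big(\|g-\mu\|^2-\|\Pi\mu-\mu\|^2\big)\ge\operatorname{Reg}_S(\sqrt n\,\Pi_Wg,\theta).$$

Let $\mathsf X$ map $u\in W$ to $(u(X_1),\dots,u(X_n))/\sqrt n$. We have $\mathbb E_Pu^2\le\mathbb E_Q[u^2/\widetilde w]$. By the law of large numbers, $\mathsf X^\top\mathsf X\preceq2/\widetilde w$ with probability tending to one. On that event, $\mathsf X\Sigma\mathsf X^\top\preceq(B^2/2)I$. Given $Z\sim N(\theta,\Sigma)$, we can then simulate the responses exactly by adding independent Gaussian noise to $\mathsf XZ$.

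A sampled-input rule with regret at most $r/n$ and failure probability $\delta$ therefore yields a Gaussian rule with regret at most $r$ and prior failure probability at most $\delta+o(1)$. The strict inequalities in Appendix C.1 prove the first claim of Theorem 8.

For $M$ copies, make the same construction on each label. It produces $M$ orthogonal copies of $(S,\Sigma)$, whose value of $\kappa$ depends only on $P$, $Q$ and $V$. Appendix C.2 proves the second claim with $M_0=64\kappa^2$.
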